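# Convergence of the Nyström Method for Symmetric Indefinite Kernels with Kernel-Independent Landmark Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel matrices are often compressed by the Nyström formula, with landmark points chosen without evaluating the kernel. For indefinite kernels the existing error estimate contains the norm of the inverse core matrix, and recent methods avoid the formula by modifying the core. We develop a convergence theory for the unmodified formula. For universal kernels in dimension $d\ge2$, an even spread of landmark points guarantees convergence if and only if the kernel has finitely many negative or finitely many positive eigenvalues. Without this property there is even a $C^\infty$ kernel for which every evenly spread sequence diverges, at any prescribed speed. Our main result is that randomness restores convergence for a class of analytic kernels with arbitrary signs, including the sigmoid kernel with large bandwidth. With high probability, $m$ uniformly sampled or jittered landmark points are at least as accurate as the best approximation of rank $(1-\gamma)m$. No truncation, shift or pivoting is needed.

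## 1. Introduction

Kernel methods associate with a dataset $X\subset\mathbb R^d$ and a symmetric function $\kappa$ the dense matrix $K_{XX}$, where $K_{IJ}=[\kappa(x,y)]_{x\in I,y\in J}$. The Nyström method [20] selects a set $S$ of $m$ *landmark points* and uses
$$K_{XX}\approx K_{XS}K_{SS}^+K_{SX}.\tag{1.1}$$
For symmetric positive semi-definite (SPSD) kernels, the error tends to zero whenever $S$ fills the domain. For indefinite kernels, positive and negative contributions can cancel in $K_{SS}$.

Cai, Nagy and Xi [6] asked whether (1.1) applies to indefinite kernels and which landmark points should be used. They recommended points that spread evenly without clumps, and reported good results for the multiquadric, thin plate spline and sigmoid kernels. Their error estimate involves $\|K_{SS}^+\|$, so it does not imply convergence. Three questions remain.

- **Question 1.** For which kernels does an even spread of $S$ guarantee a small error?
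- **Question 2.** When there is no guarantee, can failure be typical?
- **Question 3.** Can (1.1), with kernel-independent landmark points, match the best low-rank approximation of a strongly indefinite kernel?

Our contributions are the following.

1. **Exact scope of geometric selection.** For universal kernels and $d\ge2$, a guarantee exists precisely when the number of eigenvalues of one sign is finite (Theorem 3.5). Otherwise, changing a bounded number of points in a farthest point or low discrepancy set makes the error arbitrarily large, for infinitely many $m$. The multiquadric and thin plate spline kernels are of the first kind, and the sigmoid kernel is of the second.

2. **Divergence for smooth kernels.** There is a single $C^\infty$ kernel for which the error tends to infinity along all quasi-uniform sequences, all low discrepancy sequences and almost all uniform samples (Theorem 3.7).

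3. **Near-optimal convergence with random landmark points.** For power series kernels with arbitrary signs and sufficiently fast, regular decay of the coefficients, (1.1) is with high probability as accurate as the best approximation of rank $(1-\gamma)m$ (Theorem 4.7). This covers $\tanh(x\cdot y/\sigma+1)$ for large $\sigma$, in every fixed dimension.

Section 2 reviews earlier work. Section 3 treats landmark points described by their geometry, and Section 4 treats random ones. Section 5 applies the results to the kernels of [6], and Section 6 concludes. We use the following notation.

- $\Omega=[-1,1]^d$, $\lambda$ is normalized Lebesgue measure on $\Omega$, and $\|f\|$ is the supremum norm of a function. Kernels are real, symmetric and continuous on $\Omega\times\Omega$.
- Distances are in the $\ell^\infty$ norm. The fill distance is $h(S)=\max_{x\in\Omega}\operatorname{dist}(x,S)$, and $\operatorname{sep}(S)$ is the least distance between two points of $S$.
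- The functions $\kappa(\cdot,y)$ are *sections*. For finitely supported signed measures, $\kappa\mu=\int\kappa(\cdot,y)\,d\mu(y)$ and $[\mu,\nu]=\nu(\kappa\mu)$.
- $E_S(x,y)=\kappa(x,y)-K_{xS}K_{SS}^+K_{Sy}$ and $e(S)=\|E_S\|$. Thus $e(S)$ is the largest max norm error of (1.1) over datasets $X\subset\Omega$.
- $e_r^*=\inf\|\kappa-\sum_{j\le r}u_j\otimes v_j\|$ is the best error of rank $r$.

## 2. Nyström method for indefinite kernels: existing results

Uniform sampling was applied to indefinite kernels in [12]. For a kernel with Lipschitz constant $L_\kappa$ and Euclidean fill distance $\delta$, it is proved in [6] that the max norm error is at most
$$\sqrt2L_\kappa\delta+2\sqrt m\,L_\kappa\delta+\|K_{SS}^+\|\,mL_\kappa^2\delta^2.\tag{2.1}$$

Later work changes the formula. Ray et al. [18] shift the core matrix. Nakatsukasa and Park [15] truncate it, and prove a nuclear norm bound for a related method with Gaussian sketches. Bhattacharjee, Musco and Rutkowski [1] also use truncation. Chen et al. [7] compute a new core by sketched least squares, within a factor $O(\sqrt m)$ of the best core in the nuclear norm. The survey [10, Section 12.7] notes that (1.1) itself can break down. For thin plate splines, $K_{SS}$ is almost surely nonsingular at random points [4], but this gives no error bound. We know of no earlier convergence rate for (1.1) that allows kernel-independent landmark points and arbitrary signs.

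Several of our tools are borrowed. Proposition 3.2 is a standard Pontryagin space argument [2]. Exchanging two points along a path is Mairhuber's idea [13]. In Section 4 we use sample compression [11], a recursion of the type studied in [8], and a split into large and small coefficients inspired by [19]. The contrast between worst-case divergence and typical convergence resembles that for Padé approximants [17].

## 3. Error estimates from the geometry of landmark points

**Definition 3.1.** Let $n_+(\kappa)$ and $n_-(\kappa)$ be the suprema over finite $S$ of the numbers of positive and negative eigenvalues of $K_{SS}$. The *index* of $\kappa$ is $\min(n_+,n_-)$. The kernel is *universal* if its sections span a dense subspace of $C(\Omega)$.

The sections of a universal kernel are linearly independent. Indeed, if $\kappa\mu=0$, then $\mu$ annihilates every section, so $\mu=0$.

### 3.1. Kernels of finite index

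For finite index, the factor $\|K_{SS}^+\|$ can be removed from (2.1). Replacing $\kappa$ by $-\kappa$ if necessary, we assume that $n_-$ is finite.

**Proposition 3.2.** *Let $n_-(\kappa)=r<\infty$. There are combinations of sections $f_1,\dots,f_r$ and a constant $\Lambda$ such that $\hat\kappa=\kappa+2\sum_jf_j\otimes f_j$ is SPSD, and its Nyström error $\hat e$ satisfies*
$$\hat e(S)\le e(S)\le\frac{\hat e(S)}{1-\Lambda\hat e(S)}\qquad\text{whenever }\Lambda\hat e(S)<1.$$
*In particular, $e(S)\to0$ as $h(S)\to0$, and $e(S)=O(h(S))$ if $\kappa$ is Lipschitz.*

*Proof.* Choose $\nu_1,\dots,\nu_r$ with $[\nu_i,\nu_j]=-\delta_{ij}$, and put $f_j=\kappa\nu_j$. By maximality of $r$, the form $[\cdot,\cdot]$ is nonnegative on the orthogonal complement of the $\nu_j$. Hence
$$\langle\mu,\nu\rangle=[\mu,\nu]+2\sum_j[\mu,\nu_j][\nu,\nu_j]$$
is positive semi-definite. In the associated Hilbert space, with norm $|\cdot|$, the $\nu_j$ are orthonormal. Also $[\mu,\nu]=\langle J\mu,\nu\rangle$, where $J=I-2\Pi$ and $\Pi$ projects onto their span.

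Let $V=\operatorname{span}\{\delta_z:z\in S\}$ and let $Q$ project onto $V^\perp$. Then $\hat e(S)=\max_x|Q\delta_x|^2$. Put $\Lambda=2\sum_j\|\nu_j\|_1^2$, where $\|\cdot\|_1$ is total variation. We have $2\sum_j|Q\nu_j|^2\le\Lambda\hat e(S)$. So $G=QJQ$, acting on $V^\perp$, has spectrum in $[1-\Lambda\hat e(S),1]$.

Set $u_x=JG^{-1}Q\delta_x$. Then $[u_x,V]=0$ and $\delta_x-u_x\in V$. Writing $\delta_x-u_x=\sum_za_z(x)\delta_z$ gives $K_{Sx}=K_{SS}a(x)$, and therefore
$$E_S(x,y)=\kappa(x,y)-a(x)^TK_{SS}a(y)=[u_x,\delta_y]=\langle G^{-1}Q\delta_x,Q\delta_y\rangle.$$
Both inequalities follow. The last assertion follows from $\hat e(S)\le\max_x\min_{z\in S}|\delta_x-\delta_z|^2$. ∎

### 3.2. Kernels of infinite index

For a set $Z$ of $m\ge4$ points, let $\mathcal N(Z)$ consist of the sets $S\subset\Omega$ with
$$m-2\le|S|\le m,\quad|Z\setminus S|\le4,\quad|S\setminus Z|\le2,\quad\operatorname{sep}(S)\ge\operatorname{sep}(Z)/5.$$
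Two lemmas lead to the converse of Proposition 3.2.

**Lemma 3.3.** *If $d\ge2$, any two points of $Z$ can be exchanged by a continuous motion in $\Omega$ that fixes the other points and keeps the separation at least $\operatorname{sep}(Z)/5$.*

*Proof.* Let $q=\operatorname{sep}(Z)$, and call the two points $z,z'$. Choose $y\in\Omega$ at distance $q/2$ from $z$. The closed balls of radius $q/5$ around the points of $Z\cup\{y\}$ are disjoint. Perform the moves $z\to y$, $z'\to z$, $y\to z'$ in turn. Each follows a segment, with detours along the boundaries of the balls around the stationary points.

The detours exist because each such boundary meets $\Omega$ in a path connected set. Indeed, in each coordinate direction at least one face meets $\Omega$, and two such faces in different directions intersect within $\Omega$. ∎

**Lemma 3.4.** *Let $d\ge2$, let $\kappa$ be universal, and suppose that $e$ is bounded on $\mathcal N(Z)$.*

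1. *The principal submatrices of $K_{ZZ}$ of order $m-1$ all have the same inertia, and so do those of order $m-2$.*
2. *Suppose also that those of order $m-1$ are nonsingular, and that some combination $f$ of the sections at $m-2$ points of $Z$ is positive on $Z$. Then $\det K_{ZZ}$ times any principal minor of order $m-2$ is positive.*

*Proof.* Consider a continuous path of labeled configurations $S$ in $\mathcal N(Z)$. The linear map $M\mapsto K_{\cdot S}MK_{S\cdot}$ is injective and depends continuously on $S$. By compactness and the bound on $e$, the norm $\|K_{SS}^+\|$ is bounded along the path. The nonzero eigenvalues thus stay away from zero, and the inertia is constant. Applying this to the motions of Lemma 3.3, with at most two labels omitted, proves the first claim.

Let $M$ be the adjugate of $K_{ZZ}$. Jacobi's identity reads
$$M_{ii}M_{jj}-M_{ij}^2=\det K_{ZZ}\det K_{RR},\qquad R=Z\setminus\{z_i,z_j\}.\tag{3.1}$$
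The sign of the right side is the same for all pairs and along all exchange motions. Along these motions $M_{ii}M_{jj}>0$.

Suppose the right side is nonpositive. Then $M_{ij}$ never vanishes along an exchange motion. Its sign is therefore invariant under transpositions of the labels, so all off-diagonal entries of $M$ have one sign.

Write $f|_Z=K_{ZZ}c$ with $c_i=c_j=0$. Since $Mf|_Z=(\det K_{ZZ})c$, we get
$$|M_{ii}|f(z_i)=\sum_{l\ne i}|M_{il}|f(z_l)>|M_{ij}|f(z_j).$$
The same holds with $i$ and $j$ interchanged. Multiplying gives $M_{ii}M_{jj}>M_{ij}^2$, contrary to (3.1). ∎

**Theorem 3.5.** *For $d\ge2$ and a universal kernel $\kappa$, the following are equivalent.*

- *(a) The index of $\kappa$ is finite.*
- *(b) $e(S)\to0$ as $h(S)\to0$.*
- *(c) For every large $m$, the error $e$ is bounded on the $m$-point sets with $h(S)\le65\operatorname{sep}(S)$.*

*Moreover, let $Z_m$ be the first $m$ terms of any dense sequence of distinct points. If the index is infinite, then $e$ is unbounded on $\mathcal N(Z_m)$ for infinitely many $m$.*

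*Proof.* We begin with the last statement. Suppose $e$ is bounded on $\mathcal N(Z_m)$ for each $m\ge m_0$. By universality and density, we may enlarge $m_0$ so that a combination of the sections at $Z_{m_0-2}$ is positive on $\Omega$.

Put $K_m=K_{Z_mZ_m}$ and $D_m=\det K_m$. By continuity and density, the numbers of positive and of negative eigenvalues of $K_m$ both tend to infinity. Choose $m\ge m_0$ with $\operatorname{rank}K_m>\operatorname{rank}K_{m-1}$. Then $D_m\ne0$. Otherwise, deleting a point in the support of a null vector would preserve the rank, contrary to Lemma 3.4(1).

Lemma 3.4(2) now gives $D_{l+1}D_{l-1}>0$ for all $l\ge m$, by induction. All pivots $D_{l+1}/D_l$ with $l\ge m$ have the same sign. One of the two eigenvalue counts is thus eventually constant, a contradiction.

Proposition 3.2 gives (a)⇒(b). The implication (b)⇒(c) holds because $\operatorname{sep}(S)=O(m^{-1/d})$.

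For (c)⇒(a), generate $Z_m$ by repeatedly adding a point of $\Omega$ farthest from those already chosen. Then $h(Z_m)\le\operatorname{sep}(Z_m)\to0$. Given $x\in\Omega$ and large $m$, take five points of $\Omega$ on a coordinate line, starting at $x$ and spaced $3h(Z_m)$ apart. Their nearest points in $Z_m$ are distinct, so any $S\in\mathcal N(Z_m)$ contains one of them. Hence $h(S)\le13h(Z_m)\le65\operatorname{sep}(S)$. The last statement of the theorem now gives (a). ∎

**Remark 3.6.** Passing from $Z_m$ to $S\in\mathcal N(Z_m)$ changes the star discrepancy by at most $6/m$. So low discrepancy gives no guarantee for infinite index either.

### 3.3. Divergence for all evenly spread landmark points

Theorem 3.5 finds particular bad sets. For some kernels all evenly spread sets are bad. Call a sequence of $m$-point sets $S_m$ *evenly spread* if there is a constant $C$ such that every open cube $Q\subset\Omega$ satisfies
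$$\lambda(Q)/C\le|S_m\cap Q|/m\le C\lambda(Q)\quad\text{for all large }m.$$
This holds if $h(S_m)/\operatorname{sep}(S_m)$ is bounded, or if the discrepancy tends to zero. It holds almost surely for uniform sampling.

**Theorem 3.7.** *For any $d\ge1$ and any positive numbers $R_m$, there is a $C^\infty$ kernel such that every evenly spread sequence has $e(S_m)\ge R_m$ for all large $m$.*

*Proof.* Choose $\tau_k>0$ with $\sum_{k\ge\sqrt m}\tau_k\le1/(mR_m)$ for all $m$. Given disjoint open cubes $Q,Q'$, take smooth nonnegative functions $\phi,\psi$ that are positive exactly on $Q,Q'$, respectively. Take a dense sequence $(y_k)$ in $Q'$, and define
$$\beta(x,y)=\phi(x)\psi(y)e^{x\cdot y},\qquad\kappa_{Q,Q'}(x,y)=\beta(x,y)+\beta(y,x)+\sum_k\tau_k\beta(x,y_k)\beta(y,y_k).$$
For this kernel and $y\in Q'$, omitting zero rows,
$$K_{SS}=\begin{bmatrix}P&W\\W^T&0\end{bmatrix},\qquad K_{Sy}=\begin{bmatrix}b\\0\end{bmatrix},\qquad\kappa_{Q,Q'}(y,y)=0.$$
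For $c$ indexed by $S\cap Q$, put $f_c=\sum_zc_z\beta(z,\cdot)$. Then $c^Tb=f_c(y)$, $W^Tc=f_c|_{S\cap Q'}$ and $c^TPc=\sum_k\tau_kf_c(y_k)^2$. Exponentials are linearly independent, so $f_c\ne0$ for $c\ne0$ and $P$ is positive definite.

Let $u$ maximize $2c^Tb-c^TPc$ on $\ker W^T$. Then $Pu+Wv=b$ for some $v$, so $K_{Sy}=K_{SS}\binom uv$. Suppose that $l=|S\cap Q|-|S\cap Q'|\ge1$. It follows that
$$|E_S(y,y)|=u^TPu=\max_{c\ne0,\ W^Tc=0}\frac{f_c(y)^2}{\sum_k\tau_kf_c(y_k)^2}.$$
Some $c\ne0$ makes $f_c$ vanish on $S\cap Q'$ and at $y_1,\dots,y_{l-1}$. Taking $y$ to maximize $|f_c|$ gives $e(S)\ge1/\sum_{k\ge l}\tau_k$.

Now take pairwise disjoint cubes $Q_j,Q_j'$ with $\lambda(Q_j')/\lambda(Q_j)\to0$. Put $\kappa=\sum_j\eta_j\kappa_{Q_j,Q_j'}$, with $\eta_j>0$ small enough for convergence in $C^\infty$. Then $K_{SS}$ is block diagonal in $j$. For an evenly spread sequence, some fixed $j$ has $l\ge\sqrt m$ for all large $m$. Hence $e(S_m)\ge\eta_jmR_m$ for these $m$. ∎

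## 4. Random landmark points

We now show that, for a class of analytic kernels, bad sets are rare and typical sets are nearly optimal.

### 4.1. Kernels and sampling schemes

**Definition 4.1.** Let $b\ge2$, $\sigma>0$, $s\ge0$ and $w_k=\sigma^{-k}(k!)^{-s}$. A kernel $\kappa(x,y)=\sum_\alpha a_\alpha x^\alpha y^\alpha$ is *of type* $(b,\sigma,s)$ if there is a set of degrees $\mathcal E$, with $|\mathcal E\cap[0,k]|\le bk^{1-1/b}$ for all $k$, such that for $|\alpha|=k$,
$$e^{-(k+2)^b}w_k\le|a_\alpha|\le b^{k+1}w_k,\qquad\text{and}\qquad|a_\alpha|\ge b^{-k-1}w_k\ \text{ if }k\notin\mathcal E.$$

The signs of the $a_\alpha$ are arbitrary. The basic case is $\mathcal E=\emptyset$. We allow exceptional degrees in order to cover the sigmoid kernel.

**Definition 4.2.** Random landmark points $z_1,\dots,z_m$ are *$A$-spread* if they are independent and their laws satisfy $\sum_i\rho_i\le Am\lambda$.

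One example is uniform subsampling of a dataset drawn independently from a bounded density. Another is a *jittered net*. Take any $m$ points with separation at least $2cm^{-1/d}$, and replace each by a uniform point of $\Omega$ within distance $cm^{-1/d}$ of it. Here $A=(2/c)^d$.

Fix $\gamma\in(0,1)$ and put
$$\varepsilon=\gamma/50,\qquad p=(d!\,m)^{1/d},\qquad L=(\log m)^2.$$
Throughout this section $m$ is sufficiently large. Constants $C$ depend only on $d,b,A,\gamma$, and **not on $\sigma$ or $s$**. We write $u\lesssim v$ for $u\le e^{Cp}v$. An event holds *with high probability* if it fails with probability at most $m^Ce^{-L}$.

Let $\mathcal P_k$ be the polynomials of total degree at most $k$. Let $k_0<k_1<k_2<k_3$ be the largest degrees for which $\dim\mathcal P_k$ is at most
$$(1-25\varepsilon)m,\qquad(1-21\varepsilon)m,\qquad(1+2\varepsilon)m,\qquad(1+3\varepsilon)m,$$
respectively. These degrees and their differences lie between $p/C$ and $Cp$.

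Call a degree $k$ *usable* if $k\notin\mathcal E$ or $k\le L^3$. Let $\mathcal P_k^*\subset\mathcal P_k$ be spanned by the monomials of usable degree. Then $\dim\mathcal P_k^*/\dim\mathcal P_k\to1$ as $k\to\infty$. Also $|a_\alpha|\gtrsim w_{|\alpha|}$ for usable $|\alpha|\le Cp$.

We write $\partial$ for differentiation in the first coordinate. By the Markov inequalities [3], a polynomial $f$ of degree at most $Cp$ has absolute coefficient sum $\lesssim\|f\|$, and $\|\partial f\|\lesssim\|f\|$. We also use the Remez inequality [5]: for measurable $G\subset\Omega$ of positive measure,
$$\|f\|\le(4d/\lambda(G))^k\sup_G|f|,\qquad f\in\mathcal P_k.\tag{4.1}$$

The main proof has the following idea. The residual vanishes on $S$. Differentiating it with respect to a landmark point shows that a large interpolation weight forces an almost *double* zero at that point. The residual has only about $m$ effective degrees of freedom, so it cannot have many double zeros. Hence few weights are large, and a few large weights turn out to be harmless.

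### 4.2. Polynomials on random points

In the next four lemmas the points are $A$-spread.

**Lemma 4.3.** *For $f\in\mathcal P_k$ and each $i$, the probability that $|\partial f(z_i)|>e^p|f(z_i)|$ is at most $Amk^2e^{-p}$.*

*Proof.* On a line in the first coordinate direction, the inequality can hold only within distance $ke^{-p}$ of one of at most $k$ complex roots. So it holds on a set of $\lambda$-measure at most $k^2e^{-p}$. Now use $\rho_i\le Am\lambda$. ∎

**Lemma 4.4.** *There is an integer $N$ with $k_3\le N\le Cp$ such that, with high probability, there are $\ell_i\in\mathcal P_N^*$ with $\ell_i(z_j)=\delta_{ij}$ and $\|\ell_i\|\lesssim1$ for all $i,j$.*

*Proof.* *Step 1: separated sets.* For odd $k$, let $u(t)=\pm T_k(t/2)/(kt/2)$, where $T_k$ is the Chebyshev polynomial and the sign gives $u(0)=1$. Then $|u(t)|\le\min(1,2/(k|t|))$ on $[-2,2]$. Put $U(x)=\prod_lu(x_l)^{d+1}$.

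On an $r$-separated set, the matrix $[U(y-y')]$ has unit diagonal and absolute off-diagonal row and column sums at most $C(kr)^{-d-1}$. Choose $k\le C/r$ so that this is at most $1/2$. Inverting the matrix gives Lagrange polynomials of degree at most $C/r$ and norm at most $2$.

*Step 2: splitting the sample.* Choose $J$ with $Am\le2^{dJ}\le2^dAm$. For $j=J,J-1,\dots,0$, remove $2^d$ remaining sample points from each dyadic cube of side $2^{1-j}$, or all of them if there are fewer. Let $Y_Q$ count the points left in $Q$ just after its turn.

The initial count in a smallest cube has exponential moment at most $e^{e-1}$, so there $\mathbb Ee^{Y_Q}\le1+e^{-2^d}e^{e-1}\le2$. For a larger cube, $Y_Q=(\sum_{Q'}Y_{Q'}-2^d)_+$, summed over its children.

Occupancy counts of independent points are negatively associated [9]. In particular, the mean of a product of nonnegative increasing functions of disjoint sets of counts is at most the product of the means. By induction,
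$$\mathbb Ee^{Y_Q}\le1+e^{-2^d}2^{2^d}\le2.$$
So at most $L$ points survive, except with probability $2e^{-L}$. Also $\operatorname{sep}(S)\ge e^{-L}$, except with probability $Am^2e^{-L}$.

Sort the points removed at level $j$ by their order of removal within a cube and by the coordinate parities of the cube. This gives $4^d$ classes, each $2^{1-j}$-separated.

Fix $i$ and omit $z_i$ from its class. In an $r$-separated class, at most one point is closer than $r/2$ to $z_i$. Annihilate that point by an affine function that equals $1$ at $z_i$ and has norm at most $2e^L$. Annihilate the rest of the class by Step 1. Use affine functions for the survivors. The product $f_i$ of all these factors satisfies
$$f_i(z_j)=\delta_{ij},\qquad\deg f_i\le N_0:=\lceil Cp\rceil,\qquad\|f_i\|\le e^{CL^2}.$$

*Step 3: removing unusable degrees.* Let $f_{i,k}$ be the homogeneous part of $f_i$ of an unusable degree $k>L^3$, and put $r=|x|_2/\sqrt d\in[0,1]$. Markov's coefficient inequality on lines through the origin gives
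$$|f_{i,k}(x)|\le\|f_i\|(\sqrt d\,N_0r)^k/k!.$$
Let $\mathcal J=\{1\le j\le M:k+2j\notin\mathcal E\}$. By Müntz's formula [3], the distance in $L^2[0,1]$ from $r^k$ to the span of $r^{k+2j}$, $j\in\mathcal J$, is
$$\frac1{\sqrt{2k+1}}\prod_{j\in\mathcal J}\frac{2j}{2k+2j+1}\le\frac{k!}{M^k}\prod_{j\ge1:\,k+2j\in\mathcal E}\Big(1+\frac kj\Big)\le\frac{C^kk!}{M^k}.$$
For the last step, there are $O(k^{1-1/b})$ factors with $j\le k$, and the product of the others is at most $\exp(3k\sum_{l\in\mathcal E}1/l)$.

On $[0,1]$, the supremum norm of a polynomial of degree $l$ is at most $l+1$ times its $L^2$ norm. Take $M=\lceil CN_0\rceil$ with $C$ large. Then $f_{i,k}$ can be replaced by a polynomial $f_{i,k}\sum_{j\in\mathcal J}c_jr^{2j}$ with error at most $Cp\,2^{-k}\|f_i\|$.

The total error over $k>L^3$ is less than $1/(2m)$. The modified polynomials have only usable degrees, and their matrix of values on $S$ is within $1/2$ of the identity in the row sum norm. Inverting it gives the $\ell_i$. ∎

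The next lemma lowers the degree to nearly the minimum, at the cost of discarding a few conditions.

**Lemma 4.5.** *With high probability the following hold.*

1. *There is $B\subset\{1,\dots,m\}$ with $|B|\le\varepsilon m$ such that each $i\notin B$ has a polynomial $q_i\in\mathcal P^*_{k_2}$ with $\|q_i\|\lesssim1$ and $q_i(z_j)=\delta_{ij}$ for all $j$.*
2. *For every index set $H$ with $|H|\le m/4$, there are $H_0,H_1\subset H$ with $|H_0|+|H_1|\ge2|H|-\varepsilon m$ such that the functionals $f(z_i)$, $i\in H_0$, and $\partial f(z_i)$, $i\in H_1$, have a dual family in $\mathcal P^*_{k_2}$ with norms $\lesssim1$.*

*Proof.* Let $\Phi(z)$ be the vector of the monomials of $\mathcal P_{k_2}^*$. Consider index sets $H\subset I$ with $|H|\le m/4$ and $|I|+|H|\le\dim\mathcal P_{k_2}^*$. We first show that, with high probability, all of them satisfy
$$\operatorname{vol}\big(\{\Phi(z_i)\}_{i\in I},\{\partial\Phi(z_i)\}_{i\in H}\big)\ge e^{-C_1pm}.\tag{4.2}$$

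These vectors are independent for some configuration. To see this, choose the points of $H$ first, one at a time. The space $W$ of polynomials annihilated by the earlier functionals has dimension at least $m/2$. This exceeds the dimension of the polynomials of degree at most $k_2$ on a hyperplane.

Pick $u\in W$ and $z$ with $u(z)\ne0$. Pick a nonzero $v\in W$ that vanishes on the hyperplane through $z$ normal to the first axis. Then $u\partial v-v\partial u\not\equiv0$, since otherwise $v/u$ would vanish near $z$. So some point supplies two new independent conditions. Each point of $I\setminus H$ can then supply one.

Some maximal minor $F$ is therefore a nonzero polynomial. It has integer coefficients and degree at most $D=2k_2$ in each of $dm$ variables. For $t$ uniform on $[-1,1]$ and $\zeta\in\mathbb C$, we have $\mathbb E|t-\zeta|^{-1/2}\le2$. By Hölder's inequality, a univariate polynomial $f$ of degree at most $D$ and leading coefficient $a$ satisfies
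$$\mathbb E|f(t)|^{-1/(2D)}\le2|a|^{-1/(2D)}.$$
Integrating one variable at a time gives $\int|F|^{-1/(2D)}d\lambda^m\le2^{dm}$. The volume is at least $|F|$. So under $\lambda^m$, (4.2) fails for some pair $(I,H)$ with probability at most $3^m2^{dm}e^{-C_1pm/(2D)}$.

This failure event is invariant under permutations. A random permutation of our sample has density at most $(Am)^m/m!\le(eA)^m$ with respect to $\lambda^m$. For large $C_1$, the failure probability is thus at most $e^{-m}$.

Put $C_2=2+(C_1+1)/\varepsilon$. Note that all vectors in (4.2) have length at most $e^p$.

For the second claim, start with $I=H$. Repeatedly delete a vector whose distance from the span of the other remaining vectors is below $e^{-C_2p}$. Each deletion multiplies the volume by more than $e^{C_2p}$, and the volume never exceeds $e^{pm}$. So at most $\varepsilon m$ vectors are deleted. The remaining vectors have dual vectors of length at most $e^{C_2p}$.

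For the first claim, let $\Pi_i$ project onto the orthogonal complement of $\{\Phi(z_j)\}_{j\ne i}$. Condition on these other points and apply Lemma 4.3 to each coordinate of $\Pi_i\Phi$. With high probability,
$$|\Pi_i\partial\Phi(z_i)|_2\le e^p|\Pi_i\Phi(z_i)|_2\quad\text{for all }i.$$
Let $B=\{i:|\Pi_i\Phi(z_i)|_2<e^{-C_2p}\}$. If $|B|>\varepsilon m$, take $I=\{1,\dots,m\}$ and $H\subset B$ of size $\lceil\varepsilon m\rceil$. The volume is then at most $e^{pm-(C_2-1)p\varepsilon m}$, contradicting (4.2). For $i\notin B$, the coefficient vector $\Pi_i\Phi(z_i)/|\Pi_i\Phi(z_i)|_2^2$ defines $q_i$. ∎

Put $n=6N$ and $\tilde\kappa(x,y)=\sum_{|\alpha|\le n}a_\alpha x^\alpha y^\alpha$. For index sets $B,H_0,H_1$ and $k\in\{k_1,k_3\}$, define
$$U_k(B,H_0,H_1)=\Big\{u\in\mathcal P_k+\operatorname{span}_{j\in B}\tilde\kappa(\cdot,z_j):\ u(z_i)=0\ (i\in H_0),\ \partial u(z_i)=0\ (i\in H_1)\Big\}.$$

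**Lemma 4.6.** *With high probability, every such space $U$ with*
$$\dim U+|B\cup H_0\cup H_1|\le(1-\varepsilon)m\tag{4.3}$$
*satisfies $\|u\|\lesssim\max_i|u(z_i)|$ for all $u\in U$.*

*Proof.* Fix $k$ and the index sets, and condition on the points indexed by $D=B\cup H_0\cup H_1$. This determines $U\subset\mathcal P_n$. Almost surely, evaluation at the other points is injective on $U$. Among them, choose $\dim U$ points, indexed by $I$, whose evaluation determinant has maximal modulus.

Let $G_I\subset\Omega$ be the set where all Lagrange functions of $U$ for these nodes have modulus at most $1$. By Cramer's rule, $G_I$ contains the $l\ge\varepsilon m$ sample points with indices outside $D\cup I$.

For a fixed $I$, the set $G_I$ depends only on the points indexed by $D\cup I$. Let $\eta\le\varepsilon/A$. By the arithmetic-geometric mean inequality, the probability that $\lambda(G_I)<\eta$ and $G_I$ contains the remaining points is at most
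$$(Am\eta/l)^l\le(A\eta/\varepsilon)^{\varepsilon m}.$$
There are at most $2\cdot16^m$ choices of $k,B,H_0,H_1,I$. For a small constant $\eta$, the total probability is at most $e^{-m}$. Outside this event, $|u|\le m\max_i|u(z_i)|$ on a set of measure at least $\eta$. Apply (4.1). ∎

### 4.3. Convergence at the optimal rate

**Theorem 4.7.** *For all $d\ge1$, $b\ge2$, $A\ge1$ and $\gamma\in(0,1)$, there is $\sigma_0$ with the following property. Let $\kappa$ be of type $(b,\sigma,s)$, where $\sigma\ge\sigma_0$ or $s>0$. Let $S$ consist of $m$ landmark points that are $A$-spread. For all sufficiently large $m$, with probability at least $1-e^{-(\log m)^2/2}$, the matrix $K_{SS}$ is nonsingular and*
$$e(S)\le e^*_{\lfloor(1-\gamma)m\rfloor},\qquad e(S)\le w_{\lceil(1-\gamma)(d!\,m)^{1/d}\rceil}.\tag{4.4}$$
*In particular, for any sequence of such samples, (4.4) holds almost surely for all large $m$.*

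*Proof.* Under either hypothesis, for large $m$ and $k\ge k_0$ we have
$$w_{k+1}\le w_k/\sigma_0,\qquad w_k\le\sigma_0^{-k},\qquad w_k\le w_j\quad(j\le k).$$
Taking $\sigma_0\ge2^{d+1}b$, we obtain
$$\sum_{|\alpha|>k}|a_\alpha|\lesssim w_k\qquad(k_0\le k\le n).\tag{4.5}$$
The constants in $\lesssim$ do not depend on $\sigma_0$. We will enlarge $\sigma_0$ finitely many times to make factors of the form $e^{Cp}\sigma_0^{-p/C}$ small. We work on the events of Lemmas 4.4–4.6. A tilde marks quantities belonging to $\tilde\kappa$.

*Step 1: large weights force small derivatives.* By the Cauchy–Binet formula,
$$\det\tilde K_{SS}=\sum_{|\mathcal A|=m}\Big(\prod_{\alpha\in\mathcal A}a_\alpha\Big)\big(\det[z_i^\alpha]_{i\le m,\,\alpha\in\mathcal A}\big)^2.$$
Substitute $z_i=(t_i,t_i^{n+1},t_i^{(n+1)^2},\dots)$. The monomials become distinct powers, and exactly one summand has the least total degree. So the determinant is a nonzero polynomial, and $\tilde K_{SS}$ is almost surely nonsingular.

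By Markov's inequality there is a fixed grid $Y\subset\Omega$ with $|Y|\le m^C$ and $\|f\|\le2\max_Y|f|$ for all $f\in\mathcal P_n$. For $y\in Y$ put
$$c=-\tilde K_{SS}^{-1}\tilde K_{Sy},\qquad\mu=\delta_y+\sum_ic_i\delta_{z_i},\qquad g=\tilde\kappa\mu=\tilde E_S(\cdot,y).$$
The polynomial $g$ vanishes on $S$. Its value $t=g(y)$ is the stationary value, over $c$, of
$$\tilde\kappa(y,y)+2c^T\tilde K_{Sy}+c^T\tilde K_{SS}c.$$
Hence the derivative of $t$ with respect to the first coordinate of $z_i$ is $2c_i\,\partial g(z_i)$.

On the other hand, $t$ is the kernel determinant on $S\cup\{y\}$ divided by that on $S$. Both are polynomials in $z_i$ of degree at most $2n$. Apply Lemma 4.3 to both, conditionally on the other points. With high probability the derivative is at most $2e^p|t|$ in modulus, for all $i$ and all $y\in Y$. Thus
$$|c_i|\,|\partial g(z_i)|\le e^p\|g\|.\tag{4.6}$$

The rest of the proof is deterministic. Fix $y\in Y$. Let $H$ index the $\lfloor10\varepsilon m\rfloor$ largest values of $|c_i|$, and put $\theta=\min_{i\in H}|c_i|$.

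*Step 2: a bound for small $\theta$.* The part $\mu'=\mu-\sum_{i\in H}c_i\delta_{z_i}$ has total variation at most $1+m\theta$. Obtain $u$ from $g$ by dropping the terms of $\tilde\kappa\mu'$ of degree above $k_1$. Then $u\in U_{k_1}(H,\emptyset,\emptyset)$, and $\|g-u\|\lesssim(1+\theta)w_{k_1}$ by (4.5).

The left side of (4.3) is at most $(1-21\varepsilon)m+2|H|\le(1-\varepsilon)m$. Since $g$ vanishes on $S$, Lemma 4.6 gives $\|u\|\lesssim\|g-u\|$. Therefore
$$\|g\|\lesssim(1+\theta)w_{k_1}.\tag{4.7}$$

*Step 3: a bound for large $\theta$.* Assume $\theta>0$. The coefficient of $x^\alpha$ in $g$ is $a_\alpha\mu(x^\alpha)$. So $|\mu(x^\alpha)|\lesssim\|g\|/w_{k_2}$ for usable $|\alpha|\le k_2$. With $B$ and $q_i$ from Lemma 4.5(1),
$$|c_i|=|\mu(q_i)-q_i(y)|\lesssim1+\|g\|/w_{k_2}\qquad(i\notin B).$$
Keep the sections indexed by $B$ intact, and truncate the rest of $g$ at degree $k_3$. This gives $v\in\mathcal P_{k_3}+\operatorname{span}_{j\in B}\tilde\kappa(\cdot,z_j)$ with
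$$\|g-v\|+\|\partial g-\partial v\|\lesssim\xi:=w_{k_3}+\frac{w_{k_3}}{w_{k_2}}\|g\|.$$
By (4.6), for $i\in H$ both $|v(z_i)|$ and $|\partial v(z_i)|$ are $\lesssim\xi+\|g\|/\theta$.

Take $H_0,H_1$ from Lemma 4.5(2). Subtracting a combination of the dual polynomials from $v$ gives $u\in U_{k_3}(B,H_0,H_1)$ with $\|g-u\|\lesssim\xi+\|g\|/\theta$. The functionals are independent on $\mathcal P_{k_3}$, so the left side of (4.3) is at most
$$\big[(1+3\varepsilon)m+|B|-(2|H|-\varepsilon m)\big]+|B|+|H|\le(1+6\varepsilon)m-|H|\le(1-\varepsilon)m.$$
This is where the double zeros matter: almost every point of $H$ removes two dimensions but uses only one sample point. Lemma 4.6 again gives $\|u\|\lesssim\|g-u\|$. Hence
$$\|g\|\le e^{C_3p}\Big(w_{k_3}+\sigma_0^{-(k_3-k_2)}\|g\|+\|g\|/\theta\Big).\tag{4.8}$$

*Step 4: the error for $\tilde\kappa$.* Choose $\sigma_0$ so that $e^{C_3p}\sigma_0^{-(k_3-k_2)}\le1/3$. If $\theta\ge3e^{C_3p}$, then (4.8) gives $\|g\|\lesssim w_{k_3}\le w_{k_1}$. Otherwise (4.7) gives $\|g\|\lesssim w_{k_1}$. This holds for every $y\in Y$, so
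$$\tilde e(S)\lesssim w_{k_1}.$$

*Step 5: the error for $\kappa$.* Let $M=\tilde K_{SS}^{-1}$. The polynomial $\tilde K_{xS}M\tilde K_{Sy}=\tilde\kappa-\tilde E_S$ has norm $\lesssim1$. Its coefficient of $x^\alpha y^\beta$ is $a_\alpha a_\beta\sum_{i,j}z_i^\alpha M_{ij}z_j^\beta$. So the last sum is $\lesssim w_N^{-2}$ in modulus for usable $|\alpha|,|\beta|\le N$. Summing against the coefficients of the polynomials in Lemma 4.4 gives $\|M\|\lesssim w_N^{-2}$.

By (4.5), $\|\kappa-\tilde\kappa\|\lesssim w_{6N}\le w_N^6$. For large $\sigma_0$, a Neumann series shows that $K_{SS}$ is nonsingular and $\|K_{SS}^{-1}-M\|\lesssim w_N^2$. Consequently
$$e(S)\lesssim w_{k_1}+w_N^2\lesssim\sigma_0^{-(k_1-k_0)}w_{k_0}.\tag{4.9}$$

*Step 6: comparison with the best approximation.* Let $r=\lfloor(1-\gamma)m\rfloor$, so that $r<\dim\mathcal P^*_{k_0}$. By duality, there are measures $\nu_\alpha$ on $Y$, of total variation $\lesssim1$, that extract the coefficient of $x^\alpha$ from polynomials in $\mathcal P_n$.

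The matrix $[(\nu_\alpha\otimes\nu_\beta)(\tilde\kappa)]$, over usable $|\alpha|,|\beta|\le k_0$, equals $\operatorname{diag}(a_\alpha)$. Its smallest singular value is $\gtrsim w_{k_0}$. The same functionals applied to a kernel of rank $r$ give a singular matrix. Hence $w_{k_0}\lesssim e_r^*+w_n$.

For large $\sigma_0$ the term $w_n$ can be absorbed, so $w_{k_0}\lesssim e_r^*$. Enlarging $\sigma_0$ once more in (4.9) gives $e(S)\le\min(e_r^*,w_{k_0})$. Since $k_0\ge(1-\gamma)p$, this proves (4.4).

The total failure probability is at most $m^Ce^{-L}\le e^{-L/2}$. It is summable in $m$, which gives the almost sure statement. ∎

## 5. Application to common indefinite kernels

We return to the three kernels tested in [6]. The multiquadric has $n_+=1$. The thin plate spline is conditionally positive definite of order two, so $n_-\le d+1$ [14]. Proposition 3.2 therefore justifies geometric landmark selection for both. The sigmoid kernel behaves differently.

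**Corollary 5.1.** *Let $\kappa(x,y)=\tanh(x\cdot y/\sigma+1)$.*

1. *For $d\ge2$ and every $\sigma>0$, there are infinitely many $m$ for which $e$ is unbounded on the $m$-point sets with $h(S)\le65\operatorname{sep}(S)$.*
2. *For $d\ge1$ and $\sigma\ge\sigma_0(d,A,\gamma)$, $A$-spread landmark points almost surely satisfy, for all large $m$,*
$$e(S)\le\min\Big(e^*_{\lfloor(1-\gamma)m\rfloor},\ \sigma^{-(1-\gamma)(d!\,m)^{1/d}}\Big).$$

*Proof.* Write $\tanh(1+\zeta)=\sum_kt_k\zeta^k$. For $|\alpha|=k$ we have $a_\alpha=t_k\sigma^{-k}k!/\alpha!$, where $1\le k!/\alpha!\le d^k$. The nearest poles are $\rho e^{\pm i\varphi}=-1\pm i\pi/2$, with $\rho<2$, and all others have modulus above $4$. Hence
$$t_k=-2\rho^{-k-1}\cos((k+1)\varphi)+O(4^{-k}).\tag{5.1}$$

We use the following consequence of the transcendence measures in [16]. Let $P$ be a nonzero integer polynomial, and suppose its degree and the logarithm of its absolute coefficient sum are at most $T\ge2$. Then $|P(e)|$ and $|P(\pi)|$ are at least $\exp(-CT^3)$.

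First, $k!\,t_k=P_k(\tanh1)$, where $P_0(u)=u$ and $P_{k+1}=(1-u^2)P_k'$. Multiplying by $(e^2+1)^{k+1}$ gives a nonzero integer polynomial in $e$, with $T=O(k\log(k+2))$. So every $t_k$ is nonzero, and $|t_k|\ge\exp(-C(k+1)^4)$.

Second, $(2\rho)^q\sin q\varphi=\operatorname{Im}(-2+i\pi)^q$ is a nonzero integer polynomial in $\pi$. So $|\sin q\varphi|\ge\exp(-Cq^3)$ for $q\ge1$. Put
$$\mathcal E=\{k\ge1:|\cos((k+1)\varphi)|\le2^{-k}\}.$$
If $k<k'$ both lie in $\mathcal E$, then $|\sin((k'-k)\varphi)|\le2^{1-k}$. This forces $k'-k\ge k^{1/3}/C$, and so $|\mathcal E\cap[0,k]|=O(k^{2/3})$. By (5.1), $|t_k|\ge4^{-k}$ for large $k\notin\mathcal E$. Thus, for large $\sigma$, the kernel is of type $(b,\sigma,0)$ with $b$ depending only on $d$. Theorem 4.7 gives the second claim.

Now let $\sigma$ be arbitrary. If a finite signed Borel measure annihilates all sections, expansion at $x=0$ shows that all its moments vanish, because no $a_\alpha$ is zero. So $\kappa$ is universal.

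Since $\varphi/\pi$ is irrational, (5.1) shows that $t_k$ takes each sign infinitely often. The matrix $[\partial_x^j\partial_y^k\kappa(0,0)]_{j,k\le l}$ is diagonal with the signs of the $t_k$. It is a limit of matrices with entries $[\mu_j,\mu_k]$, where the $\mu_j$ are finite differences. Hence the index is infinite, and Theorem 3.5 gives the first claim. ∎

**Remark 5.2.** The entire kernels $e^{-x\cdot y/\sigma}$ and $\sin(x\cdot y/\sigma+\pi/4)$ have $s=1$ and $\mathcal E=\emptyset$. For them (4.4) holds for every bandwidth and every $\gamma$.

## 6. Conclusion

For universal kernels in dimension at least two, the geometry of the landmark points controls the Nyström error exactly when the index is finite. For infinite index, even a smooth kernel can defeat every evenly spread sequence. For the analytic kernels of Definition 4.1 with fast enough decay, however, sampling or jittering the landmark points gives the best possible accuracy up to a factor $1-\gamma$ in the rank, whatever the signs of the coefficients.

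These results assume exact arithmetic and a fixed dimension. The benchmark $e_r^*$ refers to the whole cube, not to a particular dataset. We have not made $\sigma_0$ or the required size of $m$ explicit, and we do not know whether random landmark points give convergence for the sigmoid kernel with small bandwidth.
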